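# Approximate projection methods for monotone stochastic variational inequalities without constraint regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone stochastic variational inequalities over a finite intersection of closed convex sets. Iusem, Jofré and Thompson analyzed two methods that sample the operator once and project onto a randomly chosen set at each iteration. Their proofs, like later ones for related methods, need a linear error bound for the intersection. We remove this hypothesis, together with Lipschitz continuity, without changing the methods. Our main result concerns the iterative Tikhonov method with i.i.d. constraint sampling. With one problem-independent choice of parameters, and for arbitrary closed convex sets, all cluster points are almost surely solutions. If the solution set is bounded, the distance to it tends to zero almost surely. We also prove convergence to the least-norm solution when the parameters are matched to an arbitrary modulus of regularity. This contains the original Tikhonov theorem, covers all semialgebraic sets with a single schedule, and gives the exact threshold for Hölder moduli. For the unregularized method, we show that regularity is unnecessary when the solution set is bounded and weakly sharp.

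**Key words:** stochastic variational inequalities, random projections, Tikhonov regularization, constraint qualifications

**Mathematics Subject Classification:** 90C15, 90C33, 62L20.

## 1 Introduction

Let $X\subset\mathbb R^n$ be closed and convex and let $T:\mathbb R^n\to\mathbb R^n$ be monotone. The problem $\mathrm{VI}(T,X)$ asks for $x^*\in X$ with

$$\langle T(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X.\tag{1}$$

We write $X^*$ for its solution set. In the stochastic problem, $T(x)=\mathbb E[F(v,x)]$ and only samples of $F$ are available. We suppose that $X=\bigcap_{i=1}^mX_i$, where projections onto the closed convex sets $X_i$ are cheap and the projection onto $X$ is not.

A method that uses the sets $X_i$ separately only sees the residual

$$h(x):=\max_{1\le i\le m}\mathrm d(x,X_i).$$

The usual link between this residual and the feasible set is *linear regularity* [2]: for some $C>0$,

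$$\mathrm d(x,X)\le C\,h(x)\qquad\text{for all }x.\tag{2}$$

Polyhedra satisfy (2), and a Slater point gives (2) on bounded sets. It fails for two tangent discs, and it often fails for conic constraints without a strictly feasible point. In general, the rate at which $\mathrm d(x,X)$ vanishes with $h(x)$ can be arbitrarily slow.

### 1.1 Deterministic methods

Some deterministic methods do not need (2). Ogura and Yamada [19] treat paramonotone Lipschitz operators over a bounded fixed point set in finite dimension, and Cabot [6] treats hierarchical convex minimization. For merely monotone operators, Qu, Peypouquet and Staudigl [20] reach the least-norm solution by combining an exterior penalty with Tikhonov regularization. They use a qualification condition and the summability hypothesis of Attouch and Czarnecki [1].

### 1.2 Stochastic approximation methods

Random constraint projections were studied by Nedić [18] for minimization, and by Wang and Bertsekas [23] for strongly monotone problems. Koshal, Nedić and Shanbhag [17] analyzed a stochastic iterative Tikhonov method with exact projections.

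Iusem, Jofré and Thompson [14] joined these lines of work. Under (2) and a stochastic Lipschitz condition, they proved two almost sure convergence theorems:

- for weakly sharp problems, the random projection method satisfies $\mathrm d(x^k,X^*)\to0$ [14, Theorem 4];
- for monotone problems, its Tikhonov version converges to the least-norm solution [14, Theorem 6].

The journal version [15] adds rates and functional constraints, and keeps a linear error bound. Such a bound is also assumed by Bianchi and Hachem [3] for random forward-backward steps, and in [7, 8] for methods of extragradient type. The closest recent result is that of Tatarenko and Hacker [22]. For a deterministic continuous monotone operator on a box, with randomly linearized constraints, they prove mean square convergence to the least-norm solution. They do not need Lipschitz continuity, but they do need a linear error bound on bounded sets. Recent last-iterate rates, such as those in [16], do not concern sampled constraints.

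### 1.3 Our results

We keep both algorithms of [14]. We assume that $T$ is continuous and that the samples grow at most linearly in mean square. The set $X$ may be unbounded.

a) **No regularity (Theorem 3, the main result).** Sample the constraints i.i.d., and take for instance stepsizes $\alpha_k=(k+1)^{-2/3}$ and regularization parameters $\epsilon_k=1/\ln(k+2)$. For every solvable monotone problem and arbitrary closed convex sets $X_i$, all cluster points of the Tikhonov method are almost surely solutions. If $X^*$ is bounded, then $\mathrm d(x^k,X^*)\to0$ almost surely.

b) **The least-norm solution (Theorem 4).** The iterates converge to this solution whenever $\epsilon_k$ decays slowly enough for the given sets. This contains [14, Theorem 6]. Suitable parameters exist for every family of sets, and those in (a) suit all semialgebraic families. Proposition 2 shows that the condition is sharp.

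c) **Weak sharpness (Theorem 2).** If $X^*$ is bounded, [14, Theorem 4] holds without (2).

To our knowledge, (a) is the first convergence theorem for the iterates of a random constraint projection method on merely monotone problems with no regularity assumption on the sets.

The difficulty in (a) is the noise created by sampling the constraints. Under (2), a projection step has mean squared length $O(\alpha_k^2)$. Without (2), the natural bound is only $O(\alpha_k)$, which exceeds the damping $\alpha_k\epsilon_k$ supplied by the regularization. We prove that these steps largely cancel. Independent displacements over very different time spans turn out to be nearly orthogonal, and $\mathbb R^n$ cannot hold $n+1$ nearly orthogonal directions. Hence the displacement is small over at least one time span.

Several tools are borrowed. Studying constant-step methods through invariant laws and couplings is standard [10, 11]. Lemma 6 adapts Gehring's self-improvement argument [13]. Our use of finite dimension is similar in spirit to its use for self-contracted curves [9]. Theorem 2 is a stochastic relative of [19], and Theorem 4 tracks the Tikhonov path as in [14, 17].

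### 1.4 Some preliminaries and notation

We write $\Pi_K$ for the projection onto $K$, $t_+=\max\{t,0\}$, and $\mathbb V[Z]=\mathbb E\|Z-\mathbb EZ\|^2$. For a nonempty $\omega\subset\{1,\dots,m\}$, we set $X_\omega=\bigcap_{i\in\omega}X_i$ and $\Pi_\omega=\Pi_{X_\omega}$. The function $h$ is convex, $1$-Lipschitz, and zero exactly on $X$.

**Assumption 1.** *$T$ is continuous and monotone on $\mathbb R^n$, and $X^*\neq\emptyset$.*

By Minty's lemma [12],

$$X^*=\{x\in X:\ \langle T(u),x-u\rangle\le0\ \text{ for all }u\in X\}.\tag{3}$$

Thus $X^*$ is closed and convex. Its least-norm element is denoted by $x^\dagger$.

**Lemma 1.** *Let $K$ be nonempty, closed and convex. Take $x,y,u\in\mathbb R^n$, $z=\Pi_K(y)$ and $r=y-z$. Then*

*i) $\langle r,u-z\rangle\le\|r\|\,\mathrm d(u,K)$;*

*ii) $\|z-u\|^2-\|y-u\|^2\le-\|r\|^2+2\|r\|\,\mathrm d(u,K)\le\min\{\mathrm d^2(u,K),\ 2\mathrm d^2(u,K)-\tfrac12\|r\|^2\}$;*

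*iii) $\|r\|^2\ge\frac12\mathrm d^2(x,K)-\|x-y\|^2$.*

*Proof.* Item (i) follows from $\langle r,\Pi_K(u)-z\rangle\le0$. Item (ii) follows from (i) and the identity

$$\|y-u\|^2=\|z-u\|^2+2\langle r,z-u\rangle+\|r\|^2.\tag{4}$$

For (iii), square the inequality $\mathrm d(x,K)\le\|r\|+\|x-y\|$. □

**Theorem 1** (Robbins and Siegmund [21]). *Let $y_k,u_k,a_k,b_k$ be nonnegative and adapted to $\{\mathcal F_k\}$. Suppose that, almost surely, $\sum(a_k+b_k)<\infty$ and $\mathbb E[y_{k+1}|\mathcal F_k]\le(1+a_k)y_k-u_k+b_k$. Then, almost surely, $\{y_k\}$ converges and $\sum u_k<\infty$.*

## 2 The projection method without constraint regularity

### 2.1 Statement of the algorithm

The control $\omega_k$ is a random nonempty subset of $\{1,\dots,m\}$. Singletons give the method of [14, 23].

**Algorithm 1.**

1) **Initialization:** Select $x^0\in\mathbb R^n$ and stepsizes $\alpha_k>0$.

2) **Iterative step:** Sample $v^k$ and $\omega_k$, and set

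$$x^{k+1}=\Pi_{\omega_k}\big(x^k-\alpha_kF(v^k,x^k)\big).$$

### 2.2 Discussion of the assumptions

Let $\mathcal F_k=\sigma(x^0,\omega_0,v^0,\dots,\omega_{k-1},v^{k-1})$.

**Assumption 2.** *There is $L>0$ such that $\|T(x)\|\le L(1+\|x\|)$ for all $x$ and, almost surely for all $k$,*

$$\mathbb E[F(v^k,x^k)|\mathcal F_k]=T(x^k),\qquad\mathbb E[\|F(v^k,x^k)\|^2|\mathcal F_k]\le L^2(1+\|x^k\|)^2.$$

This follows from the unbiasedness, stochastic Lipschitz and second moment conditions of [14]. A random $x^0$ is allowed: when applying Theorem 1, one restricts to the events $\{\|x^0\|\le j\}$, on which all iterates are square integrable.

**Assumption 3.** *There is $p\in(0,1]$ with $\mathbb P(i\in\omega_k|\mathcal F_k)\ge p$ almost surely, for all $i$ and $k$.*

The next two assumptions are used only in this section.

**Assumption 4.** *$X^*$ is bounded, and $\langle T(x),x-\Pi_{X^*}(x)\rangle>0$ for all $x\in X\setminus X^*$.*

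Weak sharpness means that, for some $\rho>0$, $\langle T(x^*),x-x^*\rangle\ge\rho\,\mathrm d(x,X^*)$ for all $x\in X$ and $x^*\in X^*$. By monotonicity, it implies the inequality in Assumption 4.

**Assumption 5.** *$\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

### 2.3 Preliminary results

We measure the distance to a neighborhood of the target set. This lets us ignore the errors caused by infeasibility close to the target.

**Lemma 2.** *Let Assumption 3 hold, and let $x^{k+1}=\Pi_{\omega_k}(x^k-g^k)$ with $\mathbb E[\|g^k\|^2|\mathcal F_k]<\infty$. Take a nonempty closed convex $K\subset X$, $\eta>0$ and $\tau\ge0$. Put $s(x)=(\mathrm d(x,K)-\eta)_+$ and $D=\mathrm d(x^k,K)$. If $D>\eta$, define*

$$e=\frac{x^k-\Pi_K(x^k)}{D},\qquad\Lambda_k=2\langle\mathbb E[g^k|\mathcal F_k],e\rangle+p\min\Big\{\frac{h^2(x^k)}{2D},\tau\Big\},$$

*and otherwise let $\Lambda_k=0$. Then*

$$\mathbb E[s^2(x^{k+1})|\mathcal F_k]\le s^2(x^k)-s(x^k)\Lambda_k+6\,\mathbb E[\|g^k\|^2|\mathcal F_k]+\tau^2.$$

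*Proof.* If $D\le\eta$, then $s(x^{k+1})\le\|g^k\|$, because $\Pi_{\omega_k}$ is nonexpansive and fixes $K$. Suppose that $D>\eta$, and put

$$\lambda=2\langle g^k,e\rangle+\min\{\mathrm d^2(x^k,X_{\omega_k})/(2D),\tau\}.$$

Lemma 1(ii)–(iii), with $u=\Pi_K(x^k)$, gives $\mathrm d^2(x^{k+1},K)\le D^2-D\lambda+2\|g^k\|^2$.

The function $\psi(t)=(\sqrt{t_+}-\eta)_+^2$ has derivative $\psi'(t)=1-\eta/\sqrt{\tilde t}\in[0,1]$, where $\tilde t=\max\{t,\eta^2\}$. Hence $\psi'(D^2)=s(x^k)/D$ and

$$|\psi'(t)-\psi'(D^2)|\le|D-\sqrt{\tilde t}|/D\le|t-D^2|/D^2.$$

It follows that

$$s^2(x^{k+1})\le\psi(D^2-D\lambda)+2\|g^k\|^2\le s^2(x^k)-s(x^k)\lambda+\tfrac12\lambda^2+2\|g^k\|^2.$$

Finally, $\frac12\lambda^2\le4\|g^k\|^2+\tau^2$, and $\mathbb E[\lambda|\mathcal F_k]\ge\Lambda_k$ by Assumption 3. □

### 2.4 Convergence analysis

**Theorem 2.** *Under Assumptions 1–5, the sequence generated by Algorithm 1 is bounded and satisfies $\mathrm d(x^k,X^*)\to0$, almost surely.*

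*Proof.* Fix $\eta>0$ and let $B=\max_{X^*}\|T\|$. By Assumption 4, the continuous function

$$x\mapsto\eta^{-1}\max\{\langle T(x),x-\Pi_{X^*}(x)\rangle,\ h(x)\}$$

is bounded below by some $\rho>0$ on the compact set $\{x:\mathrm d(x,X^*)=\eta\}$.

Apply Lemma 2 with $K=X^*$ and $\tau=2(B+\rho)\alpha_k/p$. Suppose that $D>\eta$. Put $\bar x=\Pi_{X^*}(x^k)$ and $x'=\bar x+\eta e$, so that $\Pi_{X^*}(x')=\bar x$. Monotonicity of $T$ and convexity of $h$ give

$$\langle T(x^k),e\rangle\ge\langle T(x'),e\rangle\ge\langle T(\bar x),e\rangle\ge-B,\qquad h(x^k)/D\ge h(x')/\eta.$$

So either $\langle T(x^k),e\rangle\ge\rho$ or $h^2(x^k)/(2D)\ge\rho^2\eta/2$. For large $k$ we have $\tau\le\rho^2\eta/2$, and then $\Lambda_k\ge2\rho\alpha_k$ in both cases.

Since $\|x^k\|\le s(x^k)+O(1)$, we obtain

$$\mathbb E[s^2(x^{k+1})|\mathcal F_k]\le(1+O(\alpha_k^2))\,s^2(x^k)-2\rho\alpha_ks(x^k)+O(\alpha_k^2).$$

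By Theorem 1, almost surely $s(x^k)$ converges and $\sum\alpha_ks(x^k)<\infty$. Its limit is therefore zero. Taking $\eta=1/j$ for $j\in\mathbb N$ finishes the proof. □

## 3 The iterative Tikhonov method without constraint regularity

### 3.1 Statement of the algorithm

**Algorithm 2.**

1) **Initialization:** Select $x^0\in\mathbb R^n$ and deterministic diagonal matrices $A_k,E_k$ with positive diagonal entries.

2) **Iterative step:** Sample $v^k$ and $\omega_k$, and set

$$x^{k+1}=\Pi_{\omega_k}(x^k-g^k),\qquad g^k=A_k\big(F(v^k,x^k)+E_kx^k\big).$$

This includes the Cartesian method of [14]. There, each $X_i$ constrains the variables of one player, $\omega_k$ contains one constraint per player, and $A_k,E_k$ hold the players' own parameters.

We denote the smallest diagonal entries of $A_k$ and $E_k$ by $\alpha_k$ and $\epsilon_k$, and we set $G_k=T+\epsilon_kI$.

### 3.2 Discussion of the assumptions

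The main theorem uses the following assumption, which does not involve the geometry of the sets.

**Assumption 6.** *The controls $\omega_k$ are i.i.d. For some $c\in(1/2,1)$, $k^c\alpha_k$ is bounded above and away from zero for $k\ge1$. Moreover, $\epsilon_k\to0$ and*

$$\|A_k-\alpha_kI\|+|\alpha_{k+1}-\alpha_k|=O(\alpha_k/k),\qquad\|E_k-\epsilon_kI\|+|\epsilon_{k+1}-\epsilon_k|=O(1/k).$$

For example, player $j$ may use the stepsizes $(k+C_j)^{-c}$ and the regularization parameters $1/\ln(k+D_j)$, with $C_j>0$ and $D_j>1$.

The least-norm theorem allows history-dependent controls and uses the next assumption instead.

**Assumption 7.** *We have $\epsilon_k\to0$, $\sum\alpha_k^2<\infty$, $\sum\alpha_k\epsilon_k=\infty$, and*

$$\|A_k-\alpha_kI\|=o(\alpha_k\epsilon_k),\qquad\|E_k-\epsilon_kI\|=o(\epsilon_k),\qquad|\epsilon_k-\epsilon_{k-1}|=o(\alpha_k\epsilon_k^2).$$

Under Assumption 2 and either of these assumptions, $\mathbb E[g^k|\mathcal F_k]=\alpha_kG_k(x^k)+b^k$, where for some constant $C$

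$$\begin{aligned}\|b^k\|&\le C\big(\|A_k-\alpha_kI\|+\alpha_k\|E_k-\epsilon_kI\|\big)(1+\|x^k\|),\\ \mathbb E[\|g^k\|^2|\mathcal F_k]&\le C\alpha_k^2(1+\|x^k\|)^2.\end{aligned}\tag{5}$$

Finally, we define the *modulus of regularity*

$$\varphi(\sigma)=\max\{\mathrm d(x,X):\ \|x-x^\dagger\|\le1,\ h(x)\le\sigma\}.$$

It is nondecreasing and at most $1$. By compactness, $\varphi(\sigma)\to0$ as $\sigma\downarrow0$ for every family of sets.

### 3.3 Preliminary results

The first lemma is classical; see [12, Section 12.2] and [17, Lemma 3].

**Lemma 3.** *Let Assumption 1 hold and let $\epsilon_k\to0$. Then $\mathrm{VI}(G_k,X)$ has a unique solution $t^k$, we have $t^k\to x^\dagger$, and $\|t^k-t^{k-1}\|=O(|\epsilon_k-\epsilon_{k-1}|/\epsilon_k)$.*

**Lemma 4.** *If $\|x-x^\dagger\|\le1$ and $\sigma>0$, then $\mathrm d(x,X)\le\varphi(\sigma)(1+h(x)/\sigma)$.*

*Proof.* We may assume that $\lambda:=\sigma/h(x)<1$. The point $x'=\Pi_X(x)+\lambda(x-\Pi_X(x))$ satisfies $\|x'-x^\dagger\|\le1$ and $h(x')\le\sigma$. Hence $\lambda\,\mathrm d(x,X)=\mathrm d(x',X)\le\varphi(\sigma)$. □

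#### 3.3.1 The iteration with frozen parameters

Here Assumptions 1–3 hold and the controls are i.i.d. We replace $X_1,\dots,X_m$ by the sets $X_\omega$ with $\mathbb P(\omega_0=\omega)>0$. This changes neither $X$ nor the iterates, and it can only increase $h$. So here and in the proof of Theorem 3, each control is a single index, and $p$ is the smallest probability of an index.

Let $M=(L+1)(2+\|x^\dagger\|)$. We call $(\alpha,\epsilon,R)$ *admissible* if

$$0<\epsilon\le1,\qquad R\ge2M/\epsilon,\qquad0<\alpha\le1/(MR).$$

In particular, $R\ge4/\epsilon$, $\alpha\le1/8$ and $\alpha M^2\le\epsilon/2$. Fix an admissible triple and set

$$G=T+\epsilon I,\quad S_i(z)=\Pi_{X_i}(z-\alpha G(z)),\quad\mathcal B=\{z:\|z-x^\dagger\|\le R\},\quad a=5M\alpha R^2.$$

Until the end of this subsection, $C$ denotes constants that depend only on $n$, $p$ and $M$.

**Lemma 5.** *Let $z,z',u\in\mathcal B$ and $y=z-\alpha G(z)$.*

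*i) $\|G(z)\|\le MR$ and $\|y-u\|^2\le\|z-u\|^2+a$.*

*ii) $S_i(z)\in\mathcal B$.*

*iii) Let $S_i'$ be defined with parameters $\alpha'$ and $\epsilon'\in(0,1]$, where $|\alpha'-\alpha|\le\theta\alpha$ and $|\epsilon'-\epsilon|\le\theta$ for some $\theta\in[0,1]$. Then*

$$\|S_i'(z')-S_i(z)\|^2\le(1-2\alpha\epsilon)\|z'-z\|^2+C\alpha(\alpha+\theta)R^2.$$

*iv) Every composition $\Phi$ of $N$ of the maps $S_i$ satisfies*

$$\|\Phi(z)-z\|^2\le N(a+h^2(z)),\qquad\|\Phi(z')-\Phi(z)\|^2\le e^{-2N\alpha\epsilon}\|z'-z\|^2+CN\alpha^2R^2.$$

*Proof.* (i) We have $\|G(z)\|\le(L+1)(1+\|z\|)\le MR$. Therefore $\|y-u\|^2-\|z-u\|^2\le4\alpha MR^2+(\alpha MR)^2\le a$.

(ii) The operator $G$ is $\epsilon$-strongly monotone and $\|G(x^\dagger)\|\le M$. Thus

$$\|S_i(z)-x^\dagger\|^2\le(1-2\alpha\epsilon)R^2+2\alpha MR+\alpha^2M^2R^2\le R^2.$$

(iii) Write $\alpha'(T(z')+\epsilon'z')=\alpha G(z')+b$, so that $\|b\|\le2\theta\alpha MR$. The left side is at most $\|z'-z-\alpha(G(z')-G(z))-b\|^2$. By strong monotonicity, this is at most

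$$(1-2\alpha\epsilon)\|z'-z\|^2+8\theta\alpha MR^2+16\alpha^2M^2R^2.$$

(iv) By item (i) and Lemma 1(ii), each step increases the squared distance to $z$ by at most $a+h^2(z)$. For the second bound, iterate (iii) with $\theta=0$. □

The maps $S_i$ are continuous on the compact set $\mathcal B$. By the Krylov–Bogolyubov theorem, the Markov chain $z^{k+1}=S_{\omega_k}(z^k)$ has an invariant probability $\pi$ on $\mathcal B$. Take $z^0\sim\pi$ independent of the controls, and write

$$y^k=z^k-\alpha G(z^k),\qquad r^k=y^k-z^{k+1},\qquad W=h^2(z^0).$$

We will use the exponents

$$q=\frac p{48},\qquad\kappa=\frac q{4n}.$$

**Lemma 6.** *We have $\mathbb E\|r^k\|^2\le a$, $\ \mathbb EW\le4a/p$ and $\mathbb EW^{1+q}\le8a^{1+q}/p$.*

*Proof.* Lemmas 1(ii) and 5(i) give $\|z^1-x^\dagger\|^2\le\|z^0-x^\dagger\|^2+a-\|r^0\|^2$. The first bound follows by stationarity. By Lemma 1(iii),

$$\mathbb E[\|r^0\|^2\,|\,z^0]\ge p(W/2-a),\tag{6}$$

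which gives the second bound.

For the third, fix $\lambda\ge a$. Let $K=\{u\in\mathcal B:h^2(u)\le\lambda\}$ and $V=\mathrm d^2(\cdot,K)$. On the event $\{W>\lambda\}$, we use Lemma 1(ii) with $u=\Pi_K(z^0)$, together with (6):

$$\mathbb E[V(z^1)|z^0]\le V(z^0)+a+2\lambda-\tfrac p2(W/2-a)\le V(z^0)+4\lambda-\tfrac p4W.$$

On the event $\{W\le\lambda\}$ we have $z^0\in K$, so $V(z^1)\le\|z^1-z^0\|^2\le2\lambda$ by Lemma 5(iv). Moreover, $V(z^1)=0$ unless $h^2(z^1)>\lambda$, an event of probability $\mathbb P(W>\lambda)$.

Adding the two cases and using $\mathbb EV(z^1)=\mathbb EV(z^0)$, we get

$$\mathbb E[W\mathbf 1_{W>\lambda}]\le\frac{24}p\,\lambda\,\mathbb P(W>\lambda).$$

Multiply by $q\lambda^{q-1}$ and integrate over $\lambda\ge a$. Since $24q/p=1/2$, this yields

$$\mathbb EW^{1+q}-a^q\,\mathbb EW\le\mathbb E[W(W^q-a^q)_+]\le\tfrac12\mathbb EW^{1+q}.$$

As $W$ is bounded, we conclude that $\mathbb EW^{1+q}\le2a^q\,\mathbb EW$. □

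Lemmas 5(iv) and 6 give $\mathbb E\|z^N-z^0\|^2\le CNa$ for every $N$. The key step is to gain a power of $\alpha$ for some $N$.

**Lemma 7.** *There is an integer $N\in[1,1/\alpha]$ with $\mathbb E\|z^N-z^0\|^2\le C\alpha^\kappa Na$.*

*Proof.* Let $U_N=(z^N-z^0)/\sqrt{Na}$. By Lemmas 5(iv) and 6,

$$\mathbb E\|U_N\|^{2+2q}\le\mathbb E(1+W/a)^{1+q}\le C.\tag{7}$$

Let $\{\hat z^k\}$ be an independent copy of the whole chain, with normalized displacements $\hat U_N$. Fix $k$ and $l$, and put $\xi=\langle r^k,z^{k+1}-\hat z^l\rangle$. By Lemmas 1(i) and 6,

$$\mathbb E(-\xi)_+\le\mathbb E[\|r^k\|\,h(\hat z^l)]\le2a/p.$$

By (4) and Lemma 5(i),

$$2\xi\le a+\|z^k-\hat z^l\|^2-\|z^{k+1}-\hat z^l\|^2.$$

The two squared distances have the same law, so $\mathbb E\xi\le a/2$. Hence $\mathbb E|\xi|=\mathbb E\xi+2\mathbb E(-\xi)_+\le5a/p$.

Subtracting the cases $l=0$ and $l=N'$ gives $\mathbb E|\langle r^k,\hat z^{N'}-\hat z^0\rangle|\le10a/p$. We also have $|\langle\alpha G(z^k),\hat z^{N'}-\hat z^0\rangle|\le a$. Since $z^N-z^0=-\sum_{k<N}(r^k+\alpha G(z^k))$, it follows that

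$$\mathbb E|\langle U_N,\hat U_{N'}\rangle|\le\frac{11}p\sqrt{N/N'}.\tag{8}$$

Now let $Q=\lfloor\alpha^{-1/n}\rfloor\ge\frac12\alpha^{-1/n}$ and $N_j=Q^j$ for $j=0,\dots,n$. Let $\lambda_j$ be the largest eigenvalue of $\Gamma_j=\mathbb E[U_{N_j}U_{N_j}^\top]$, with unit eigenvector $e_j$. The Gram matrix of $e_0,\dots,e_n$ is singular, so it is not strictly diagonally dominant. Thus $|\langle e_i,e_j\rangle|\ge1/n$ for some $i<j$.

For this pair, put $Z=|\langle U_{N_i},\hat U_{N_j}\rangle|$. Then $\mathbb EZ\le CQ^{-1/2}$ by (8), and $\mathbb EZ^{2+2q}\le C$ by (7) and independence. Using $\Gamma_l\succeq\lambda_le_le_l^\top$ and Hölder's inequality, we obtain

$$\frac{\lambda_i\lambda_j}{n^2}\le\operatorname{tr}(\Gamma_i\Gamma_j)=\mathbb EZ^2\le(\mathbb EZ)^{\frac{2q}{1+2q}}(\mathbb EZ^{2+2q})^{\frac1{1+2q}}\le CQ^{-q/2}.$$

So $\lambda_l\le CQ^{-q/4}\le C\alpha^\kappa$ for $l=i$ or $l=j$. Since $\mathbb E\|U_{N_l}\|^2\le n\lambda_l$, we can take $N=N_l$. □

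We can now show that $\pi$ concentrates near an approximate solution.

**Proposition 1.** *The mean $\mu$ of $\pi$ satisfies*

$$h(\mu)\le C\sqrt\alpha R,\qquad\langle T(u),\mu-u\rangle\le\tfrac\epsilon4\|u\|^2+C\alpha R^2\quad\text{for all }u\in X.\tag{9}$$

*Moreover, with $b=C\alpha^{\kappa/8}R^3$ for a suitable $C$,*

$$\mathbb E\exp(\|z^0-\mu\|/b)\le e^2.\tag{10}$$

*Proof.* The first bound in (9) follows from Jensen's inequality and Lemma 6. For $u\in X$ we have $\|z^1-u\|\le\|y^0-u\|$, so stationarity gives

$$\mathbb E\langle G(z^0),z^0-u\rangle\le\alpha M^2R^2/2.$$

By monotonicity, $\langle G(z),z-u\rangle\ge\langle T(u),z-u\rangle-\epsilon\|u\|^2/4$. This proves (9).

Next we bound the variance. Take $N$ from Lemma 7, write $z^N=\Phi(z^0)$, and let $f(z)=\mathbb E\Phi(z)$. Then $f(z^0)=\mathbb E[z^N|z^0]$, and so

$$\mathbb V[z^0]=\mathbb V[z^N]=\mathbb V[f(z^0)]+\mathbb E\|z^N-f(z^0)\|^2\le\mathbb V[f(z^0)]+\mathbb E\|z^N-z^0\|^2.$$

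By Lemma 5(iv), Jensen's inequality and $N\alpha\epsilon\le1$,

$$\mathbb V[f(z^0)]=\tfrac12\mathbb E\|f(z^0)-f(\hat z^0)\|^2\le(1-\tfrac12N\alpha\epsilon)\,\mathbb V[z^0]+CN\alpha^2R^2.$$

Combining these two bounds with Lemma 7 gives

$$\mathbb V[z^0]\le C\alpha^\kappa R^2/\epsilon\le C\alpha^\kappa R^3.\tag{11}$$

To obtain (10), we now take $N=\lceil\alpha^{\kappa/4-1}\rceil$, so that $\alpha^{\kappa/4}\le N\alpha\le2\alpha^{\kappa/4}$. Write $z^{(j+1)N}=\Phi_j(z^{jN})$, where the maps $\Phi_j$ are i.i.d. Put $\varrho=e^{-N\alpha\epsilon}$. Then $1-\varrho\ge N\alpha\epsilon/4\ge\alpha^{\kappa/4}/R$. Since $\mu\in\mathcal B$, Lemma 5(iv) gives

$$\|z^{(j+1)N}-\mu\|\le\varrho\|z^{jN}-\mu\|+\xi_j,\qquad\xi_j:=\|\Phi_j(\mu)-\mu\|+C\sqrt\alpha R.$$

The variables $\xi_j$ are i.i.d. By Lemma 5(iv) and (9), $\xi_j\le C\alpha^{\kappa/8}R$. By Lemma 5(iv) and (11),

$$\mathbb E\xi_0\le\mathbb E\|\Phi_0(\mu)-\Phi_0(z^0)\|+\mathbb E\|z^N-\mu\|+C\sqrt\alpha R\le C\alpha^{\kappa/2}R^{3/2}.$$

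We can therefore choose the constant in $b$ so that $\xi_j\le b$ and $\mathbb E\xi_0\le(1-\varrho)b$. Using $e^t\le1+2t$ on $[0,1]$, we get for every $J$

$$\mathbb E\exp(\|z^{JN}-\mu\|/b)\le e^{2R\varrho^J/b}\prod_{i<J}\big(1+2\varrho^i\,\mathbb E\xi_0/b\big)\le e^{2R\varrho^J/b+2}.$$

The left side does not depend on $J$. Letting $J\to\infty$ gives (10). □

### 3.4 Convergence analysis

**Theorem 3.** *Let Assumptions 1–3 and 6 hold. There is $\beta_0>0$, depending only on $n$, $c$ and the law of $\omega_0$, with the following property. If $\epsilon_k\ge k^{-\beta_0}$ for all large $k$, then almost surely the sequence generated by Algorithm 2 satisfies:*

*(i) $h(x^k)=o(\epsilon_k)$ and, for every $\rho>0$,*

$$\sup_{u\in X,\ \|u\|\le\rho}\langle T(u),x^k-u\rangle\le\big(\rho^2/4+o(1)\big)\epsilon_k;$$

*(ii) every cluster point of $\{x^k\}$ lies in $X^*$;*

*(iii) if $X^*$ is bounded, then $\{x^k\}$ is bounded and $\mathrm d(x^k,X^*)\to0$.*

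*In particular, these conclusions always hold for $A_k=(k+1)^{-c}I$ and $E_k=I/\ln(k+2)$.*

*Proof.* Set

$$\beta_0=\frac15\min\Big\{\frac{c\kappa}8,\ \frac{1-c}4,\ \frac{2c-1}4\Big\},\qquad R_k=2Mk^{\beta_0}.$$

The triple $(\alpha_k,\epsilon_k,R_k)$ is admissible from some index $k_0$ on. Let $\pi_k$ be a corresponding invariant probability and let $\mu^k$ be its mean. We will show that, almost surely,

$$\|x^k-\mu^k\|=O(k^{-2\beta_0}\ln k)=o(\epsilon_k).\tag{12}$$

Constants may now depend on the parameter sequences too.

*Step 1: removing the operator noise.* Using the same controls as the algorithm, define

$$w^{k_0}=x^\dagger,\qquad w^{k+1}=\Pi_{\omega_k}(w^k-\alpha_kG_k(w^k)).$$

Since $R_k$ increases, Lemma 5(ii) gives $\|w^k-x^\dagger\|\le R_k$.

Let $Y_k=\|x^k-w^k\|^2$. Then $1+\|x^k\|\le C(R_k+\sqrt{Y_k})$ and

$$Y_{k+1}\le\|x^k-w^k-g^k+\alpha_kG_k(w^k)\|^2.$$

Expand the square and use strong monotonicity of $G_k$, (5), and $\alpha_k/k=O(\alpha_k^2)$. This gives

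$$\mathbb E[Y_{k+1}|\mathcal F_k]\le(1-2\alpha_k\epsilon_k+C\alpha_k^2)Y_k+C\alpha_k^2R_k^2.$$

We have $\alpha_k=o(\epsilon_k)$ and $k\alpha_k\epsilon_k\to\infty$. Hence, for large $k$,

$$\mathbb E[(k+1)^{10\beta_0}Y_{k+1}|\mathcal F_k]\le k^{10\beta_0}Y_k+Ck^{12\beta_0-2c}.$$

The last term is summable because $12\beta_0<2c-1$. By Theorem 1, $\|x^k-w^k\|=O(k^{-5\beta_0})$ almost surely.

*Step 2: freezing the parameters.* Fix a large $k$ and let $\ell=\lceil k^{(1+c)/2}\rceil$. For $k-\ell\le j\le k$, Assumption 6 gives $|\alpha_j-\alpha_k|\le\theta\alpha_k$ and $|\epsilon_j-\epsilon_k|\le\theta$, with $\theta=Ck^{-(1-c)/2}$.

On an enlarged probability space, draw a point from $\pi_k$, independently of the controls. Apply to it the frozen iteration with parameters $(\alpha_k,\epsilon_k)$ and controls $\omega_{k-\ell},\dots,\omega_{k-1}$. The result $\zeta^k$ has law $\pi_k$. Applying Lemma 5(iii) $\ell$ times yields the deterministic bound

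$$\|w^k-\zeta^k\|^2\le4R_k^2e^{-2\ell\alpha_k\epsilon_k}+C(\alpha_k+\theta)R_k^3=O(k^{-7\beta_0}).$$

Here we used that $\ell\alpha_k\epsilon_k$ grows at least like a positive power of $k$, and that $\alpha_k+\theta=O(k^{-10\beta_0})$.

*Step 3: concentration.* Let $b_k=C\alpha_k^{\kappa/8}R_k^3=O(k^{-2\beta_0})$ be the number in (10). By Markov's inequality,

$$\mathbb P(\|\zeta^k-\mu^k\|>2b_k\ln k)\le e^2/k^2.$$

The Borel–Cantelli lemma and Steps 1–2 now give (12).

*Step 4: conclusion.* Since $\sqrt{\alpha_k}R_k=O(k^{-2\beta_0})$, item (i) follows from (9) and (12). Item (ii) follows from (i) and (3).

For (iii), choose $\rho$ such that $X^*$ lies in the open ball with center $x^\dagger$ and radius $\rho$. Suppose that $\|x^k-x^\dagger\|\ge\rho$ along a subsequence. For such $k$, let $\bar x^k$ be the point of the segment $[x^\dagger,x^k]$ at distance $\rho$ from $x^\dagger$. By convexity and (3),

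$$h(\bar x^k)\le h(x^k),\qquad\langle T(u),\bar x^k-u\rangle\le\langle T(u),x^k-u\rangle_+\quad(u\in X).$$

By (i) and (3), a cluster point of $\{\bar x^k\}$ lies in $X^*$. It is also at distance $\rho$ from $x^\dagger$, a contradiction. So $\{x^k\}$ is bounded, and (ii) gives $\mathrm d(x^k,X^*)\to0$. □

The exponent $\beta_0$ is small, and we have not tried to optimize it. We do not know whether Theorem 3 holds for $\epsilon_k=k^{-\beta}$ with every $\beta\in(0,1-c)$, or for controls that satisfy only Assumption 3. The next theorem allows such controls and identifies the limit.

**Theorem 4.** *Let Assumptions 1–3 and 7 hold, and suppose that*

$$\varphi(\sqrt{\alpha_k\epsilon_k})=o(\epsilon_k).\tag{13}$$

*Then the sequence generated by Algorithm 2 converges to $x^\dagger$ almost surely.*

*Proof.* Fix $\eta\in(0,1/2]$ and take $t^k$ from Lemma 3. Choose $B>\sup_k\|G_k(t^k)\|$. Put $\sigma_k=\sqrt{\alpha_k\epsilon_k}$ and $\vartheta_k=\varphi(\sigma_k)/\epsilon_k$, so that $\vartheta_k\to0$. Let $k$ be large enough that $\|t^k-x^\dagger\|\le1/2$. All $o(\cdot)$ and $O(\cdot)$ terms below are deterministic.

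Apply Lemma 2 with $K=\{t^k\}$ and $\tau=2B\alpha_k/p$. Suppose that $D=\|x^k-t^k\|>\eta$, and let $x'=t^k+\eta e$. Then $\|x'-x^\dagger\|\le1$ and $h(x')\le\eta h(x^k)/D$. Since $\langle G_k(t^k),\Pi_X(x')-t^k\rangle\ge0$, Lemma 4 gives

$$\eta\langle G_k(t^k),e\rangle\ge-B\,\mathrm d(x',X)\ge-B\vartheta_k\epsilon_k\Big(1+\frac{\eta h(x^k)}{D\sigma_k}\Big).$$

Multiply by $2\alpha_k/\eta$ and use $2B\vartheta_k\sigma_kh\le\frac p2h^2+\frac2pB^2\vartheta_k^2\sigma_k^2$. We get

$$2\alpha_k\langle G_k(t^k),e\rangle+\frac{p\,h^2(x^k)}{2D}\ge-\frac{2B\vartheta_k+2B^2\vartheta_k^2/p}{\eta}\,\alpha_k\epsilon_k.$$

We also have $2\alpha_k\langle G_k(t^k),e\rangle+p\tau\ge0$. These two inequalities cover both branches of the minimum in $\Lambda_k$.

Next, $\langle G_k(x^k)-G_k(t^k),e\rangle\ge\epsilon_kD$. Since $D>\eta$, (5) gives $\|b^k\|\le o(\alpha_k\epsilon_k)D$. Therefore, for large $k$,

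$$\Lambda_k\ge(2-o(1))\alpha_k\epsilon_kD\ge\tfrac32\eta\alpha_k\epsilon_k.\tag{14}$$

Let $s_k=(\|x^k-t^k\|-\eta)_+$ and $\bar s_k=(\|x^k-t^{k-1}\|-\eta)_+$. By Lemma 3 and Assumption 7, $|s_k-\bar s_k|=o(\alpha_k\epsilon_k)$. So, for large $k$,

$$s_k^2\le\bar s_k^2+2s_k|s_k-\bar s_k|\le\bar s_k^2+\tfrac12\eta\alpha_k\epsilon_ks_k.$$

Lemma 2, (5) and (14) now yield

$$\mathbb E[\bar s_{k+1}^2|\mathcal F_k]\le(1+O(\alpha_k^2))\,\bar s_k^2-\eta\alpha_k\epsilon_ks_k+O(\alpha_k^2).$$

By Theorem 1, almost surely $\bar s_k$ converges and $\sum\alpha_k\epsilon_ks_k<\infty$. Hence $s_k\to0$. Taking $\eta=1/j$ for $j\ge2$ shows that $x^k-t^k\to0$ almost surely, and Lemma 3 completes the proof. □

Theorem 4 contains [14, Theorem 6]. Indeed, Assumption 14 of that paper implies our Assumption 7 and $\alpha_k=o(\epsilon_k)$. Linear regularity gives $\varphi(\sigma)=O(\sigma)$, and then (13) holds.

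**Corollary 1.** *Let Assumptions 1–3 hold. Take $A_k=(k+1)^{-c}I$ with $c\in(1/2,1)$, and $E_k=\epsilon_kI$. Then $x^k\to x^\dagger$ almost surely in each of the following cases:*

*a) $\varphi(\sigma)=O(\sigma^\gamma)$ with $\gamma\in(0,1]$, and $\epsilon_k=(k+1)^{-\beta}$ with $0<\beta<\min\{1-c,\ c\gamma/(2-\gamma)\}$;*

*b) the sets $X_i$ are semialgebraic, and $\epsilon_k=1/\ln(k+2)$;*

*c) the sets $X_i$ are arbitrary, $\beta\in(0,1-c)$, $\epsilon_0=1$, and $\epsilon_k=\max\{(\frac k{k+1})^\beta\epsilon_{k-1},\ \varphi(\sqrt{\alpha_k})^{1/2}\}$.*

*Proof.* In each case, $\{\epsilon_k\}$ is nonincreasing, $|\epsilon_k-\epsilon_{k-1}|=O(\epsilon_k/k)$ and $k\alpha_k\epsilon_k\to\infty$. Also $\epsilon_k\to0$. In (c), this is because a positive limit would make the first term of the maximum eventually active, which forces the limit to be zero. So Assumption 7 holds, and it remains to check (13).

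In (a), it follows from $\gamma(c+\beta)>2\beta$.

In (b), we use the Łojasiewicz inequality [4, Corollary 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g=0$ wherever $f=0$, then $|g|^N\le C|f|$ for some $N$ and $C$. With $f=h$ and $g=\mathrm d(\cdot,X)$, it gives $\varphi(\sigma)=O(\sigma^{1/N})$, and hence (13). Bounds of this kind were used for cyclic projections in [5].

In (c), $\varphi(\sqrt{\alpha_k\epsilon_k})\le\varphi(\sqrt{\alpha_k})\le\epsilon_k^2$. □

The threshold $c\gamma/(2-\gamma)$ in Corollary 1(a) is exact.

**Proposition 2.** *Let $\gamma\in(0,1)$, $c\in(1/2,1)$ and $c\gamma/(2-\gamma)\le\beta<1-c$. Take $A_k=(k+1)^{-c}I$ and $E_k=(k+1)^{-\beta}I$. There is a problem in $\mathbb R^3$ satisfying Assumptions 1–3, with $X$ compact and $\varphi(\sigma)=O(\sigma^\gamma)$, for which $\mathbb P(x^k\to x^\dagger)=0$ from every starting point.*

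*Proof.* Let $F\equiv(0,-1,0)$, and sample independently and uniformly from the two sets

$$X_1=\{x:x_3\le0\},\qquad X_2=\{x:\ 0\le x_1\le1,\ x_3\ge0,\ |x_2|\le x_1^{1-\gamma}x_3^\gamma\}.$$

Then $X=X^*=[0,1]\times\{0\}\times\{0\}$ and $x^\dagger=0$.

Write $h=h(x)$. The point $x'=\Pi_{X_2}(x)$ satisfies $x_3'\le2h$ and $x_1'\le\min\{1,\|x\|\}$. Hence

$$\mathrm d(x,X)\le3h+(2h)^\gamma,\qquad|x_2|\le h+\|x\|^{1-\gamma}(2h)^\gamma.\tag{15}$$

In particular, $\varphi(\sigma)=O(\sigma^\gamma)$.

Define $\sigma_k$ by $\alpha_k=2\sigma_k^{2-\gamma}$. The conditions on $\beta$ give $\alpha_k\epsilon_k\le4\sigma_k^2$ and $\sum\sigma_k^2=\infty$. Let $u^k=(1,\sigma_k^\gamma,\sigma_k)$, so that $h(u^k)=\sigma_k$ and $\|u^k\|\le2$. Define $\eta$ by $\eta^{1-\gamma}=1/256$.

On the event $\{\|x^k\|\le\eta\}$, Lemma 1(ii)–(iii) gives, with $h=h(x^k)$,

$$\mathbb E[\|x^{k+1}-u^k\|^2|\mathcal F_k]-\|x^k-u^k\|^2\le2\alpha_k(x_2^k-\sigma_k^\gamma)+4\eta\alpha_k\epsilon_k+2\sigma_k^2-\tfrac18h^2+O(\alpha_k^2).$$

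We have $2\alpha_k\sigma_k^\gamma=4\sigma_k^2$. By (15) and $\sigma^{2-\gamma}(2h)^\gamma\le\sigma^2+4h^2$,

$$2\alpha_kx_2^k\le16\alpha_k^2+\tfrac1{16}h^2+\tfrac1{64}(\sigma_k^2+4h^2).$$

So, on this event,

$$\mathbb E[\|x^{k+1}-u^{k+1}\|^2|\mathcal F_k]\le\|x^k-u^k\|^2-\sigma_k^2+O(\alpha_k^2+\|u^{k+1}-u^k\|).$$

The last term is summable, since $\sigma_k$ decreases.

Fix $j$, and let $\nu$ be the first $k\ge j$ with $\|x^k\|>\eta$. Theorem 1, applied to $\|x^k-u^k\|^2\mathbf 1_{\nu\ge k}$, gives $\sum_{j\le k<\nu}\sigma_k^2<\infty$ almost surely. Hence $\nu<\infty$ almost surely. As $j$ is arbitrary, $\limsup_k\|x^k\|\ge\eta$ almost surely. □

Every $\beta\in(0,1-c)$ falls under Proposition 2 when $\gamma$ is small. Thus the conclusion of Theorem 3(iii) cannot be strengthened to $x^k\to x^\dagger$ without a further condition such as (13).
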